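\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\journal{ArXiv.org}

\begin{document}

\begin{frontmatter}

\title{Exponential Growth for Every Choice of Shifts: A Worst Case for the Low-rank ADI Algorithm for Discrete-time Non-symmetric Algebraic Riccati Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The low-rank alternating direction implicit (ADI) algorithm for discrete-time non-symmetric algebraic Riccati equations (DTNAREs) accumulates terms that it never revises. A large intermediate iterate must therefore be removed later by cancellation. This paper shows that, in the worst case, no shift strategy can prevent such iterates. For every $\gamma>1$, equations are constructed with a constant term of rank $m$, loop gain at most $\gamma$, and conditioning bounded independently of $m$. In exact arithmetic the algorithm never breaks down on these equations, and it converges for suitable shifts. However, every run that reduces the relative residual to $1/10$ passes through an iterate at least $c_\gamma\gamma^{m/24}$ times larger than the solution. The threshold $\gamma=1$ and the exponential order in $m$ are both sharp among equations with bounded, uniformly stable coefficients and uniformly invertible large Toeplitz sections. In this class, equal left and right shifts keep the iterates bounded independently of $m$ when the gain is at most one. At any gain, some repeated real shift gives convergence with iterates of norm at most $c^m$.
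\end{abstract}

\end{frontmatter}

\section{Introduction}
Open-loop Nash equilibria of discrete-time linear-quadratic games are described by a discrete-time non-symmetric algebraic Riccati equation (DTNARE) \cite{abou,jungers}. For large equations of this type, Zulfiqar \cite{zulfiqar} introduced a low-rank alternating direction implicit (ADI) algorithm called DTNS-RADI. Each step appends one term to the approximation and leaves the earlier terms untouched. Provided that certain small matrices are invertible, every iterate comes from the stabilizing solution of a projected equation. Nothing in this guarantee limits the size of the iterates, although their size determines how much cancellation the final sum contains. Since the shifts are free parameters, one may hope that a better shift strategy would keep the iterates moderate on well-conditioned equations. This paper shows that no such strategy exists, and it determines the order of the unavoidable growth.

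The equation under study is
\[
AX\hat A-EX\hat E-AX\hat B\big(R+CX\hat B\big)^{-1}CX\hat A+B\hat C=0,
\]
with unknown $X\in\mathbb R^{n\times\hat n}$, invertible $E$, $\hat E$, $R$, and with $B\in\mathbb R^{n\times m}$, $\hat C\in\mathbb R^{m\times\hat n}$, $C\in\mathbb R^{p\times n}$, $\hat B\in\mathbb R^{\hat n\times p}$. Replacing $A,B,C,\hat A,\hat C$ by $E^{-1}A$, $E^{-1}B$, $R^{-1}C$, $\hat A\hat E^{-1}$, $\hat C\hat E^{-1}$ changes neither the solutions nor the ADI iterates. Hence $E$, $\hat E$, and $R$ are taken to be identity matrices. With $N=\hat BC$, the equation becomes
\begin{align}
\mathcal R(X)=AX(I+NX)^{-1}\hat A-X+B\hat C=0.\label{dtnare}
\end{align}
A solution $X_\star$ is stabilizing if both closed-loop matrices
\[
A_{cl}=A(I+X_\star N)^{-1},\qquad \hat A_{cl}=(I+NX_\star)^{-1}\hat A
\]
are Schur stable. The matrices $A$ and $\hat A$ are Schur stable throughout. The \emph{loop gain} of the equation is $\|G\|_{\mathcal H_\infty}\|\hat G\|_{\mathcal H_\infty}$, where
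\[
G(z)=C(zI-A)^{-1}B,\qquad \hat G(z)=\hat C(zI-\hat A)^{-1}\hat B.
\]
It measures the strength of the nonlinear term. Unmarked norms are Euclidean or spectral norms, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values.

\section{Main Work}
For symmetric Riccati equations with semidefinite coefficients, the iterates of the Riccati ADI method \cite{radi} increase monotonically, so growth does not occur. Massoudi, Opmeer, and Reis \cite{massoudi} interpreted this iteration as a projection onto a space of rational functions and proved convergence under a non-Blaschke condition on the shifts. For non-symmetric equations, the stabilizing solution is linked to the inverse of a Toeplitz operator \cite{abou,frazho}. Guo and Liang \cite{guo} derived Toeplitz formulas for ADI-type iterates in continuous time. Assuming that the equation and its dual have stabilizing solutions, they also proved that almost every fixed shift pair satisfying a spectral condition avoids breakdown and gives convergence. This result concerns exact singularity and the asymptotic rate, and it does not bound the intermediate iterates.

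The largest iterate is known to govern the attainable accuracy of linear solvers with recursively updated residuals \cite{greenbaum}. The closest analogue of the result below is exponential element growth in Gaussian elimination \cite{wilkinson}, which Wright \cite{wright} observed along the chain of blocks in a well-conditioned shooting matrix. The construction in this paper also uses a chain. The new difficulty is that one equation must defeat all shift sequences, of any length, including sequences chosen with knowledge of $X_\star$. No earlier lower bound of this kind for a Riccati ADI method appears to be known.

\subsection{The ADI Iterates as Projections}
The recursion of \cite{zulfiqar} is recalled first, in a form that allows up to $b$ shifts per step on each side. A step is specified by real matrices
\[
s_v=\bar s_v\otimes I_m,\qquad s_w=\bar s_w\otimes I_m,\qquad l=\bar l\otimes I_m.
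\]
Here $\bar s_v$ and $\bar s_w$ have a common order between $1$ and $b$, $\bar l$ is a row vector, and the pairs $(\bar s_v,\bar l)$ and $(\bar s_w,\bar l)$ are observable. The eigenvalues of $-\bar s_v$ and $-\bar s_w$ are the shifts $\alpha_j$ and $\beta_j$ of the step, and they are always required to satisfy $|\alpha_j|>1$ and $|\beta_j|>1$. Cases I--IV of DTNS-RADI are of this form with $b=2$. Larger values of $b$ correspond to look-ahead steps, as used in Toeplitz solvers \cite{chan}.

Given $V,\hat W,\tilde X,S_v,S_w,L$, which are initially empty, a step determines $v$, $\hat w$, and $y$ from the linear equations
\begin{align}
Av-vs_v+Bl&=VU,& U&=\tilde XS_w^{-\top}\big(L^\top l+\hat W^\top Nv\big),\label{step_v}\\
\hat A^\top\hat w-\hat ws_w+\hat C^\top l&=\hat W\hat U,& \hat U&=\tilde X^\top S_v^{-\top}\big(L^\top l+V^\top N^\top\hat w\big),\label{step_w}
\end{align}
\begin{align}
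s_w^\top ys_v-y=l^\top l+\hat w^\top Nv-\hat U^\top\tilde X^{-1}U.\label{step_y}
\end{align}
It appends $v$, $\hat w$, $l$ to $V$, $\hat W$, $L$, and sets
\[
\tilde X\gets\begin{bmatrix}\tilde X&0\\0&y^{-1}\end{bmatrix},\qquad
S_v\gets\begin{bmatrix}S_v&U\\0&s_v\end{bmatrix},\qquad
S_w\gets\begin{bmatrix}S_w&\hat U\\0&s_w\end{bmatrix}.
\]
The iterate after $i$ steps is $X_i=V\tilde X\hat W^\top$. A step \emph{breaks down} if \eqref{step_v} or \eqref{step_w} is not uniquely solvable, or if $y$ or $I+NX_i$ is singular. The shifts are called \emph{equal} if $\alpha_j=\beta_j$ for all $j$, as in the automatic strategy of \cite{zulfiqar}.

Let $\ell^2$ be the space of real square-summable sequences, with basis $e_0,e_1,\dots$ and forward shift $Ze_j=e_{j+1}$. Define
\[
\mathcal C=\begin{bmatrix}B&AB&A^2B&\cdots\end{bmatrix},\qquad \mathcal O=\col\big(\hat C\hat A^j\big)_{j\ge0},
\]
\[
T=\sum_{j\ge0}(Z^\top)^{j+1}\otimes CA^jB,\qquad
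\hat T=\sum_{j\ge0}Z^{j+1}\otimes\hat C\hat A^j\hat B,\qquad F=I+\hat TT.
\]
The block Toeplitz operators $T$ and $\hat T$ have norms $\|G\|_{\mathcal H_\infty}$ and $\|\hat G\|_{\mathcal H_\infty}$. If the first $i$ steps use $k$ shifts on each side, put
\[
\mathcal K_i=\ker\prod_{j=1}^k\big(I+\alpha_jZ^\top\big),\qquad
\hat{\mathcal K}_i=\ker\prod_{j=1}^k\big(I+\beta_jZ^\top\big).
\]
These are $k$-dimensional subspaces of $\ell^2$ that depend only on the shifts.

The two lemmas of this subsection adapt representations from \cite{massoudi,frazho,guo} to the present recursion. Their proofs are included for completeness. All proofs are collected in the Appendix.

\begin{lemma}\label{lem_proj}
The projector $P_i$ onto $\mathcal K_i$ along $\hat{\mathcal K}_i^\perp$ exists, and $P_i-P_{i-1}$ has rank at most $b$, where $P_0=0$. If the first $i$ steps do not break down, then
\begin{align}
X_i=\mathcal C\Psi\big(\hat\Psi^\top F\Psi\big)^{-1}\hat\Psi^\top\mathcal O
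=\mathcal C\mathbf P_i\big(I+\hat TT\mathbf P_i\big)^{-1}\mathcal O,\label{section}
\end{align}
where $\mathbf P_i=P_i\otimes I_m$, and $\Psi$, $\hat\Psi$ are any bases of $\mathcal K_i\otimes\mathbb R^m$, $\hat{\mathcal K}_i\otimes\mathbb R^m$.
\end{lemma}

A growth bound is informative only if the equation itself is well conditioned. This is expressed by one parameter. Let $F_k$ be the leading $km\times km$ section of $F$.

\begin{definition}
Let $\kappa\ge2$. Equation \eqref{dtnare} is \emph{$\kappa$-regular} if
\begin{enumerate}
\item $\|B\|,\|C\|,\|\hat B\|,\|\hat C\|\le\kappa$, and $\|A^j\|,\|\hat A^j\|\le\kappa(1-1/\kappa)^j$ for all $j\ge0$;
\item $F_k$ is invertible and $\|F_k^{-1}\|\le\kappa$ for all $k\ge\kappa$.
\end{enumerate}
\end{definition}
The second requirement is the usual stability condition for the finite section method \cite{bottcher}.

\begin{lemma}\label{lem_sol}
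If \eqref{dtnare} is $\kappa$-regular, then $\|F^{-1}\|\le\kappa$, and $X_\star=\mathcal CF^{-1}\mathcal O$ is its unique stabilizing solution. The norms of $X_\star$ and of the inverse of the Fr\'echet derivative $\mathcal R'(X_\star)$ are bounded in terms of $\kappa$ alone.
\end{lemma}

\subsection{A Lower Bound for All Shifts}
The main result is stated for general $b$. For DTNS-RADI, where $b=2$, it has $p=5m$, residual level $1/10$, and growth $\gamma^{m/24}$.

\begin{theorem}\label{th_lower}
Let $\gamma>1$ and $b\ge1$. There is a number $\kappa\le c_b\gamma^3/(\gamma-1)$, with $c_b$ depending only on $b$, for which the following holds. For all $m\ge b+2$ and $n,\hat n\ge p=(b+3)m$, there is a real equation \eqref{dtnare} such that:
\begin{enumerate}
\item The equation is $\kappa$-regular and has loop gain at most $\gamma$. Moreover, $B\hat C$ has rank $m$ and norm $1$, and $1\le\|X_\star\|\le\kappa$.
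\item The recursion does not break down for any shifts. For equal shifts with $\sum_j(1-1/|\alpha_j|)=\infty$, the iterates converge to $X_\star$.
\item For every run with at most $b$ shifts per step, equal or not, and every $i$ with $\|\mathcal R(X_i)\|\le1/(2b+6)$,
\begin{align}
\max_{j\le i}\|X_j\|\ \ge\ \kappa^{-2}\,\gamma^{m/(6b+12)}.\label{growth}
\end{align}
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem_round}
Let $j$ attain the maximum in \eqref{growth}. Multiplying the first $j$ diagonal blocks of the final matrix $\tilde X$ by $1+\varepsilon$ changes the output $V\tilde X\hat W^\top$ by exactly $\varepsilon X_j$. An output that is to tolerate one rounding error in each stored block therefore needs a working precision of $\Omega(m)$ digits, whatever the shifts. Rescaling the factors does not alter this. The statement concerns the sensitivity of the output and does not predict the rounding errors of a particular run.
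\end{remark}

\subsection{Construction of the Equation}\label{sec_con}
Let $d=b+2$ and $\Pi=[e_1\ \cdots\ e_d]:\mathbb R^d\to\ell^2$. The construction watches the $d\times d$ window $Q_i=\Pi^\top P_i\Pi$ of the ADI projector. The window starts at $0$, has to approach $I$, and changes by rank at most $b$ in each step. At some step it is therefore far from both $0$ and $I$. The equation is designed so that the iterate contains a high power of a sum of squares that vanishes at $P_i=0$ and $P_i=I$ but is large at this step.

The parameters are a number $\eta>0$ and integers $q,\nu\ge0$. Put $h=2q+4$ and assume $m\ge d(h\nu+1)$. Regard $\ell^2\otimes\mathbb R^m$ as $m$ copies of $\ell^2$, called \emph{channels}. Group the first $d(h\nu+1)$ channels into consecutive \emph{layers} $1,\dots,h\nu+1$ of $d$ channels each. The component of a vector $u$ in layer $r$ is written as a matrix $u_r$ with $d$ columns in $\ell^2$, equipped with the Frobenius norm. The operator $P\otimes I_m$ then acts by $u_r\mapsto Pu_r$.

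Let $D=ZZ^\top=I-e_0e_0^\top$, and define two linear maps of norm $\eta$ on a layer:
\[
\mathsf t(u_r)=\eta\,\Pi\big(\Pi^\top u_r\big)^\top,\qquad
\mathsf a(u_r)=\frac{\eta}{d}\tr\big(\Pi^\top u_r\big)\,\Pi.
\]
Define an operator $\mathcal M$ on $\ell^2\otimes\mathbb R^m$ as follows. For $2\le r\le h\nu+1$, with congruences taken modulo $h$,
\begin{align}
(\mathcal Mu)_r=\begin{cases}
\mathsf t(u_{r-1}),& r\equiv q+2\ \text{ or }\ r\equiv h,\\
\mathsf a(u_{r-1}),& r\equiv h-1,\\
\mathsf a\big(u_{r-1}-2\eta u_{r-2}+\eta^2u_{r-3}\big),& r\equiv1,\\
\gamma Du_{r-1},&\text{otherwise.}
\end{cases}\label{chain}
\end{align}
All other components of $\mathcal Mu$ are zero. The first three rules form the sum of squares. They are kept weak so that they do not raise the loop gain, and the resulting loss is recovered by the $2q$ links of gain $\gamma$ in each period of $h$ layers.

The first three rules read and write only the sequence entries $1,\dots,d$. Hence
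\begin{align}
\mathcal M=\gamma D\otimes\Gamma+\mathcal M_0,\qquad \mathcal M_0=\sum_{i,j=1}^de_ie_j^\top\otimes M_{ij},\label{split}
\end{align}
where $\Gamma$ is a partial permutation matrix, and $\Gamma$ and all $M_{ij}$ are strictly lower triangular.

Let $J$ be the forward shift on $\mathbb R^{d+1}$, with coordinates $0,\dots,d$. The coefficients of the equation are
\begin{align}
A&=J\otimes I_m,\qquad B=e_0\otimes I_m,\qquad \hat A=A^\top,\qquad \hat C=B^\top,\label{data1}\\
N&=-\gamma\,e_0e_0^\top\otimes\Gamma-N_0,\qquad N_0=\sum_{i,j=1}^d\big(e_{i-1}e_{j-1}^\top-e_ie_j^\top\big)\otimes M_{ij}.\label{data2}
\end{align}
Larger $n$ and $\hat n$ are obtained by padding with zeros, which only pads the iterates, the residuals, and the solution with zeros.

\begin{lemma}\label{lem_chain}
For the equation \eqref{data1}--\eqref{data2}, one has $F=I-\mathcal M$, and the recursion never breaks down. If a run with at most $b$ shifts per step satisfies $\|\mathcal R(X_i)\|\le1/(2d+2)$, then
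\[
\max_{j\le i}\|X_j\|\ge\frac1{2\sqrt d}\left(\frac{\gamma^{2q}\eta^4}{16d^2}\right)^{\nu}.
\]
\end{lemma}

\begin{remark}
Symmetry alone does not remove the growth. Replace $A$, $B\hat C$, and $N$ by
\[
\begin{bmatrix}A&0\\0&A\end{bmatrix},\qquad
\begin{bmatrix}B&0\\0&B\end{bmatrix}\begin{bmatrix}0&B^\top\\B^\top&0\end{bmatrix},\qquad
\begin{bmatrix}0&N^\top\\N&0\end{bmatrix},
\]
keeping $\hat A=A^\top$. This is a symmetric Riccati equation with indefinite coefficients. Up to an exchange of block columns, it is the direct sum of the equation above and its transpose, so its iterates contain $X_i$ as a block.
\end{remark}

\subsection{Sharpness}
The next theorem shows that the condition $\gamma>1$ cannot be weakened, even to $\gamma=1$.

\begin{theorem}\label{th_small}
Let \eqref{dtnare} be $\kappa$-regular with loop gain at most $1$, and let the shifts be equal. Then $\|X_i\|\le2\kappa^8$ for as long as the recursion is defined. If it does not break down and $\sum_j(1-1/|\alpha_j|)=\infty$, then $X_i\to X_\star$.
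\end{theorem}

Above the threshold, growth that is more than exponential in $m$ can always be avoided.

\begin{theorem}\label{th_upper}
For every $\kappa\ge2$ there is a constant $c$ with the following property. For each $\kappa$-regular equation there is a real $\alpha<-1$ such that the run with one shift $\alpha_j=\beta_j=\alpha$ per step does not break down, converges to $X_\star$, and satisfies
\[
\|X_i\|\le c^m\quad\text{for all }i,\qquad \|X_i\|\le2\kappa^7\quad\text{for }i\ge\kappa.
\]
\end{theorem}

Call the infimum of $\sup_i\|X_i\|$, taken over all DTNS-RADI runs that converge to $X_\star$, the \emph{minimal growth} of an equation. The three theorems combine as follows.

\begin{corollary}
Let $g(m,\gamma,\kappa)$ be the supremum of the minimal growth over all $\kappa$-regular equations with block size $m$ and loop gain at most $\gamma$, where $n$, $\hat n$, and $p$ are arbitrary. If $\gamma\le1$, then $g(m,\gamma,\kappa)\le2\kappa^8$ for all $m$. If $\gamma>1$ and $\kappa\ge c_2\gamma^3/(\gamma-1)$ are fixed, then
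\[
\log g(m,\gamma,\kappa)=\Theta(m)\qquad\text{as }m\to\infty.
\]
\end{corollary}

\section{An Explicit Example}
The constant $c_b$ in Theorem \ref{th_lower} is large, because $\eta$ is taken small to approach the threshold. If the gain is not restricted, the effect appears at moderate size. The figures in this section are proved bounds rather than measurements.

Take $b=2$, $q=0$, $\eta=8$, and $\nu=18$ in Subsection \ref{sec_con}, with $\hat B=I$ and $C=N$. Then $d=h=4$, one may take $m=292$ and $n=\hat n=p=1460$, and all coefficients are sparse integer matrices.

As shown in the proof of Theorem \ref{th_lower}, $F^{-1}$ has at most $h+2=6$ nonzero block diagonals when it is partitioned by layers. Following an input in one layer through \eqref{chain} shows that the blocks on the $j$th subdiagonal have norm at most $3\eta^j$. Hence
\[
\|X_\star\|\le3\sum_{j=0}^{5}8^j=112347<2^{17}.
\]
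On the other hand, $\eta^4/(16d^2)=16$. By Lemma \ref{lem_chain}, every DTNS-RADI run that reaches relative residual $1/10$ contains an iterate with
\[
\|X_j\|\ge\tfrac14\,16^{18}=2^{70}>2^{53}\|X_\star\|.
\]
By Remark \ref{rem_round}, a relative change of $2^{-53}$ in the stored blocks can then move the output by more than $\|X_\star\|$. This is the unit roundoff of double precision.

\section{Conclusion}
The guarantee that each projected DTNARE has a stabilizing solution cannot be strengthened to a polynomial bound on the ADI iterates by any choice of shifts. Among uniformly regular equations, the worst-case minimal growth is bounded when the loop gain is at most one. It is exponential in the block size as soon as any larger gain is allowed, provided that the regularity constant is large enough in terms of that gain. Look-ahead steps of a length fixed in advance do not remove the obstruction. In contrast, the second bound in Theorem \ref{th_upper} confines the large iterates to an initial phase whose length depends only on $\kappa$.

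The lower bound concerns steps that apply the same shifts to all $m$ columns, and it requires $m$ to grow. The exponent $1/24$ has not been optimized. Whether growth that is superpolynomial in $\kappa$ can be forced for $m=1$ is left open.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem_proj}]
Identify $x\in\ell^2$ with the function $\sum_jx_jz^j$. The space $\mathcal K_i$ consists of the functions $f(z)/\prod_{j\le k}(1+z/\alpha_j)$, where $f$ is a real polynomial of degree less than $k$. The space $\hat{\mathcal K}_i^\perp$ consists of the functions that vanish at the $k$ points $-1/\beta_j$, counted with multiplicity. The two spaces intersect trivially, so $P_i$ exists. The ranges of the projectors increase and their kernels decrease, which gives $P_iP_{i-1}=P_{i-1}P_i=P_{i-1}$. Thus $P_i-P_{i-1}$ is a projector of rank $\dim\mathcal K_i-\dim\mathcal K_{i-1}\le b$.

Block by block, \eqref{step_v}--\eqref{step_y} state that each step preserves the identities
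\begin{align}
&AV-VS_v+BL=0,\qquad \hat A^\top\hat W-\hat WS_w+\hat C^\top L=0,\label{sylv}\\
&S_w^\top\tilde X^{-1}S_v-\tilde X^{-1}=L^\top L+\hat W^\top NV\label{stein}
\end{align}
of \cite{zulfiqar}. Put $\Psi=\col(LS_v^{-j-1})_{j\ge0}$ and $\hat\Psi=\col(LS_w^{-j-1})_{j\ge0}$. Iterating \eqref{sylv} gives $V=\mathcal C\Psi$ and $\hat W=\mathcal O^\top\hat\Psi$. The $j$th block rows of $T\Psi$ and $\hat T^\top\hat\Psi$ are therefore $CVS_v^{-j-1}$ and $\hat B^\top\hat WS_w^{-j-1}$. Iterating \eqref{stein} now gives
\[
\tilde X^{-1}=\sum_{j\ge0}\big(S_w^{-j-1}\big)^\top\big(L^\top L+\hat W^\top\hat BCV\big)S_v^{-j-1}=\hat\Psi^\top F\Psi.
\]
In particular, $\Psi$ and $\hat\Psi$ have full column rank $km$.

The block triangular form of $S_v$ and the Cayley--Hamilton theorem for each $\bar s_v$ imply $\prod_{j\le k}(S_v+\alpha_jI)=0$. Since $(Z^\top\otimes I_m)\Psi=\Psi S_v^{-1}$, the columns of $\Psi$ lie in $\mathcal K_i\otimes\mathbb R^m$. By dimension they form a basis. The same holds for $\hat\Psi$ and $\hat{\mathcal K}_i\otimes\mathbb R^m$. This proves the first formula in \eqref{section}, which is unchanged by a change of bases. For bases with $\hat\Psi^\top\Psi=I$ one has $\mathbf P_i=\Psi\hat\Psi^\top$, and the second formula follows from
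\[
\big(I+\hat\Psi^\top\hat TT\Psi\big)^{-1}\hat\Psi^\top=\hat\Psi^\top\big(I+\hat TT\Psi\hat\Psi^\top\big)^{-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_sol}]
For finitely supported $x$ and large $k$, one has $\|x\|\le\kappa\|F_kx\|\le\kappa\|Fx\|$. The same holds for $F^\top$. Hence $F$ is invertible and $\|F^{-1}\|\le\kappa$. The sums $\sum_j\|A^j\|$ and $\sum_j\|\hat A^j\|$ are at most $\kappa^2$, so
\begin{align}
\|\mathcal C\|\le\kappa^3,\qquad\|\mathcal O\|\le\kappa^3.\label{CO}
\end{align}
Put $\Omega=F^{-1}\mathcal O$ and $X=\mathcal C\Omega$. Then $\|\Omega\|\le\kappa^4$ and $\|X\|\le\kappa^7$.

Separating the sequence entry $0$ from the others gives
\[
\mathcal C=\begin{bmatrix}B&A\mathcal C\end{bmatrix},\quad
\mathcal O=\begin{bmatrix}\hat C\\\mathcal O\hat A\end{bmatrix},\quad
T=\begin{bmatrix}0&C\mathcal C\\0&T\end{bmatrix},\quad
\hat T=\begin{bmatrix}0&0\\\mathcal O\hat B&\hat T\end{bmatrix},\quad
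F=\begin{bmatrix}I&0\\0&F+\mathcal ON\mathcal C\end{bmatrix}.
\]
Thus $F+\mathcal ON\mathcal C=F(I+\Omega N\mathcal C)$ is invertible, and so is $I+N\mathcal C\Omega=I+NX$. Let $A_{cl}$ and $\hat A_{cl}$ be the closed-loop matrices formed with $X$. From $(F+\mathcal ON\mathcal C)\Omega=\mathcal O(I+NX)$ it follows that
\begin{align}
\Omega=\begin{bmatrix}\hat C\\(F+\mathcal ON\mathcal C)^{-1}\mathcal O\hat A\end{bmatrix}
=\begin{bmatrix}\hat C\\\Omega\hat A_{cl}\end{bmatrix}.\label{omega}
\end{align}
Multiplication by $\mathcal C$ gives $X=B\hat C+AX\hat A_{cl}$, which is \eqref{dtnare}.

Let $x_j=\hat A_{cl}^jx$ with $\|x\|=1$. By \eqref{omega}, $Xx_j=\sum_{r\ge0}A^rB(\Omega x)_{j+r}$. Young's convolution inequality shows that the sequence $(Xx_j)$ has $\ell^2$ norm at most $\kappa^7$. Since $x_{j+1}=\hat Ax_j-NXx_{j+1}$, the same inequality shows that $(x_j)$ has $\ell^2$ norm at most $\kappa^2(1+\kappa^9)\le2\kappa^{11}$. Applying this argument to the transposed equation gives the same bound for $A_{cl}^\top$. Hence $X$ is stabilizing.

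The derivative $\mathcal R'(X)$ maps $\Delta$ to $A_{cl}\Delta\hat A_{cl}-\Delta$. Its inverse maps $\Delta$ to $-\sum_jA_{cl}^j\Delta\hat A_{cl}^j$, and it has norm at most $4\kappa^{22}$ by the Cauchy--Schwarz inequality. Finally, a second stabilizing solution $X'$ would satisfy
\[
X-X'=A(I+XN)^{-1}(X-X')(I+NX')^{-1}\hat A.
\]
Iterating this identity gives $X=X'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_chain}]
For the data \eqref{data1}, $\mathcal C$ is the restriction to the sequence entries $0,\dots,d$, and $\mathcal O=\mathcal C^\top$. If $N_{ij}$ are the $m\times m$ blocks of $N$, then
\[
\hat TT=\sum_{i,j=0}^dZ^{i+1}(Z^\top)^{j+1}\otimes N_{ij}.
\]
Since $Z^i(Z^\top)^j-Z^{i+1}(Z^\top)^{j+1}=e_ie_j^\top$, equations \eqref{split} and \eqref{data2} give $\hat TT=-\mathcal M$.

\emph{No breakdown.} Consider first the scalar run, which has $m=1$, $A=\hat A^\top=J$, $B=\hat C^\top=e_0$, $N=0$, and the given shifts. Equations \eqref{step_v} and \eqref{step_w} are uniquely solvable because $J$ is nilpotent. The right-hand side of \eqref{step_y} is $\mu\,l^\top l$, where
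\[
\mu=1-LS_v^{-1}\tilde XS_w^{-\top}L^\top.
\]
In the first step $\mu=1$. In later steps, taking determinants in $\tilde X^{-1}=S_w^\top\tilde X^{-1}S_v-L^\top L$ gives $\mu\det S_v\det S_w=1$. Thus $\mu\neq0$. Now $y=\mu\hat\psi^\top\psi$, with $\psi=\col(ls_v^{-j-1})_{j\ge0}$ and $\hat\psi=\col(ls_w^{-j-1})_{j\ge0}$. By observability, $\psi$ and $\hat\psi$ are bases of the spaces $\mathcal K$ and $\hat{\mathcal K}$ formed with the shifts of this step alone. Since $\mathcal K\cap\hat{\mathcal K}^\perp=\{0\}$, the matrix $y$ is invertible. The scalar run therefore never breaks down.

In the actual run, order all rows and columns by channel. Then $A$, $\hat A$, $B$, $\hat C$, $L$, $l$, $s_v$, $s_w$ are block diagonal, and $N$ is strictly block lower triangular. Suppose inductively that $V$, $\hat W^\top$, $\tilde X$, $S_v$, $S_w^\top$ are block lower triangular, with the matrices of the scalar run as diagonal blocks. The matrix $A-V\tilde XS_w^{-\top}\hat W^\top N$, which multiplies $v$ in \eqref{step_v}, is then block lower triangular with diagonal blocks $J$. It is nilpotent, so $v$ is unique. Moreover, $v$ is block lower triangular, and its diagonal blocks solve the scalar equation. The same holds for $\hat w^\top$, and then for $U$, $\hat U^\top$, and $y$. Hence $y$ is invertible and the induction continues. Finally, $NX_i$ is nilpotent, so $I+NX_i$ is invertible.

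\emph{The critical step.} By Lemma \ref{lem_proj},
\begin{align}
X_i=\sum_{r\ge0}\mathcal C\mathbf P_i(\mathcal M\mathbf P_i)^r\mathcal C^\top,\label{neumann}
\end{align}
and the terms with $r\ge m$ vanish. In the channel ordering, every diagonal block of $X_i$ is the leading $(d+1)\times(d+1)$ section $\bar P$ of $P_i$. Put $\Delta=I-\bar P$. Every diagonal block of $\mathcal R(X_i)$ equals
\[
\rho=J\bar PJ^\top-\bar P+e_0e_0^\top=\Delta-J\Delta J^\top.
\]
Thus $\Delta=\sum_{r=0}^dJ^r\rho(J^\top)^r$, and $\|\Delta\|\le(d+1)\|\mathcal R(X_i)\|\le1/2$. Since $I-Q_i$ is a submatrix of $\Delta$, all singular values of $Q_i$ are at least $1/2$.

As $Q_0=0$, there is a first index $j$, with $1\le j\le i$, for which $\sigma_2(Q_j)\ge1/2$. Write $P=P_j$ and $Q=Q_j$. The difference $Q-Q_{j-1}$ has rank at most $b$, so Weyl's inequality gives
\[
\sigma_d(Q)=\sigma_{b+2}(Q)\le\sigma_2(Q_{j-1})<1/2.
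\]
Some unit vector $x$ therefore has $\|Qx\|<1/2$, and so $\|I-Q\|>1/2$.

Next let $H=\Pi^\top P(DP)^q\Pi$. Since $P^2=P$ and $D=I-e_0e_0^\top$, induction on $q$ shows that $P(DP)^q-P$ is a scalar multiple of $Pe_0e_0^\top P$. Hence $H-Q$ has rank at most one, and $\sigma_1(H)\ge\sigma_2(Q)$. Altogether,
\begin{align}
\|Q\|_F\ge\tfrac12,\qquad\|H\|_F\ge\tfrac12,\qquad\|I-Q\|_F\ge\tfrac12.\label{three}
\end{align}
No bound on the norm of the oblique projector $P$ has been used.

\emph{The size of $X_j$.} Let $f$ equal $\Pi$ in layer $1$ and zero elsewhere. Put $u=\mathbf P_j(I-\mathcal M\mathbf P_j)^{-1}f$, so that $u=\mathbf P_j(f+\mathcal Mu)$. Then $X_j\mathcal Cf=\mathcal Cu$ and $\|\mathcal Cf\|=\sqrt d$.

Consider one period, with its layers renumbered $1,\dots,h$, and suppose that $u_1=\xi P\Pi$ for a scalar $\xi$. This holds in the first period with $\xi=1$. The rules \eqref{chain} give successively
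\[
\Pi^\top u_{q+1}=\xi\gamma^qH,\qquad
u_{q+2}=\xi\gamma^q\eta\,P\Pi H^\top,\qquad
\Pi^\top u_{h-2}=\xi\gamma^{2q}\eta\,HH^\top.
\]
With $\zeta=\xi\gamma^{2q}\eta^2\|H\|_F^2/d$, they then give
\[
\mathsf a(u_{h-2})=\zeta\Pi,\qquad \Pi^\top u_{h-1}=\zeta Q,\qquad \Pi^\top u_h=\zeta\eta\,QQ^\top.
\]
Consequently,
\begin{align}
\mathsf a\big(u_h-2\eta u_{h-1}+\eta^2u_{h-2}\big)
=\frac{\zeta\eta^2}{d}\big(\|Q\|_F^2-2\tr Q+d\big)\Pi
=\frac{\zeta\eta^2}{d}\|I-Q\|_F^2\,\Pi.\label{cancel}
\end{align}
The next period therefore starts with $u_{h+1}=\theta\xi P\Pi$, where
\[
\theta=\frac{\gamma^{2q}\eta^4}{d^2}\|H\|_F^2\|I-Q\|_F^2\ge\frac{\gamma^{2q}\eta^4}{16d^2}
\]
by \eqref{three}. After $\nu$ periods, $\Pi^\top u_{h\nu+1}=\theta^\nu Q$. These entries are among those of $\mathcal Cu$, so $\sqrt d\,\|X_j\|\ge\theta^\nu/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_lower}]
Use the construction of Subsection \ref{sec_con} with
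\[
\eta=\frac1{4(d+1)},\qquad \Lambda=\frac{16d^2}{\eta^4},\qquad
q=\left\lceil\frac{\log\Lambda}{\log\gamma}\right\rceil,\qquad
\nu=\left\lfloor\frac{m/d-1}{h}\right\rfloor,\qquad \kappa=(h+2)\gamma^{2q}.
\]
Then $\Lambda\le\gamma^q<\gamma\Lambda$. Since $1/\log\gamma\le\gamma/(\gamma-1)$, it follows that $\kappa\le c_b\gamma^3/(\gamma-1)$.

\emph{Loop gain.} Partitioned by layers, $\mathcal M_0$ has three block subdiagonals, of norms at most $\eta$, $2\eta^2$, and $\eta^3$. Hence $\|\mathcal M_0\|\le2\eta$ and $\|N_0\|\le4\eta=1/(d+1)$. No layer is read both by the last rule of \eqref{chain} and by one of the first three rules, and no layer is written by both. Let $\Sigma=\Gamma\Gamma^\top$ be the diagonal projector onto the channels written by the last rule. Then $\Sigma\Gamma=\Gamma$ and $\Sigma M_{ij}=0$, so $N=\hat BC$ with
\[
\hat B=-e_0e_0^\top\otimes\Sigma-\frac{I_{d+1}\otimes(I-\Sigma)}{\sqrt{d+1}},\qquad
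C=\gamma\,e_0e_0^\top\otimes\Gamma+\sqrt{d+1}\,N_0.
\]
This factorization has $p=(d+1)m$. For $|z|=1$, let $\omega=(z^{-1},\dots,z^{-d-1})^\top$. Then $\hat G(z)=(\omega^\top\otimes I_m)\hat B$ satisfies $\hat G(z)\hat G(z)^*=\Sigma+(I-\Sigma)=I$. Furthermore,
\[
G(z)=\gamma z^{-1}e_0\otimes\Gamma+\sqrt{d+1}\,N_0(\omega\otimes I_m).
\]
The two summands have norms at most $\gamma$ and $1$. They read disjoint sets of channels and write to disjoint sets of channels. Thus $\|G(z)\|\le\gamma$, and the loop gain is at most $\gamma$.

\emph{Regularity.} The first condition holds because $\|B\|,\|\hat B\|,\|\hat C\|\le1$, $\|C\|\le\gamma+1\le\kappa$, $\|A\|=1$, $A^{d+1}=0$, and $\kappa(1-1/\kappa)^d\ge\kappa-d\ge1$.

To bound $F^{-1}$, solve $u=f+\mathcal Mu$ for an arbitrary $f$ supported in one layer $s$. Consider a period in which neither layer $h-1$ nor layer $h$ is the layer $s$. There $u_{h-1}=\mathsf a(u_{h-2})=\zeta\Pi$ for some scalar $\zeta$, and $u_h=\zeta\eta\Pi$. By \eqref{cancel} with $Q=I$, this period passes nothing on to the next one. Hence, for any values of $q$ and $\eta$, the vector $u$ is supported in the layers $s,\dots,s+h+1$.

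On this range at most $2q$ links of gain $\gamma$ act on a nonzero component. The first two rules of \eqref{chain} have norm $\eta<1$. The third rule gives a nonzero result only if $s\equiv h-1$ or $s\equiv h$, and this result has norm at most $3\eta^2\|f\|$ or $\eta\|f\|$, respectively. Thus $F^{-1}$ has at most $h+2$ nonzero block diagonals, and all its blocks have norm at most $\gamma^{2q}$. On the channels outside the layers it is the identity. Therefore $\|F^{-1}\|\le\kappa$.

For $k\ge d+1$, the operator \eqref{split} does not couple sequence entries below $k$ with the remaining ones. So $F_k^{-1}$ is a section of $F^{-1}$, and the second condition holds. By Lemma \ref{lem_sol}, $X_\star=\mathcal CF^{-1}\mathcal C^\top$. This matrix has unit diagonal, whence $1\le\|X_\star\|\le\kappa$. Also $B\hat C=e_0e_0^\top\otimes I_m$. This proves statement 1.

\emph{Convergence.} Breakdown is excluded by Lemma \ref{lem_chain}. For equal shifts the projectors $P_i$ are orthogonal. A sequence orthogonal to all $\mathcal K_i$ defines a function in the Hardy space $H^2$ that vanishes at all points $-1/\alpha_j$. The zeros $z_j$ of a nonzero $H^2$ function satisfy the Blaschke condition $\sum_j(1-|z_j|)<\infty$. Hence
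\begin{align}
\sum_j\big(1-1/|\alpha_j|\big)=\infty\quad\Longrightarrow\quad P_ix\to x\ \text{ for all }x\in\ell^2.\label{dense}
\end{align}
Passing to the limit in the finite sum \eqref{neumann} proves statement 2.

\emph{Growth.} Since $q\ge1$, one has $h\le6q$, and so $q\nu\ge m/(6d)-2q$. Lemma \ref{lem_chain} and $\gamma^{2q}/\Lambda\ge\gamma^q$ give
\[
\max_{j\le i}\|X_j\|\ge\frac{\gamma^{q\nu}}{2\sqrt d}\ge\frac{\gamma^{m/(6d)}}{2\sqrt d\,\gamma^{2q}}\ge\kappa^{-2}\gamma^{m/(6d)}.
\]
As $d=b+2$, this is statement 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_small}]
Since $\|\hat TT\|\le1$, every $x$ satisfies
\[
\kappa^{-2}\|x\|^2\le\|Fx\|^2=\|x\|^2+2\langle\hat TTx,x\rangle+\|\hat TTx\|^2\le2\langle Fx,x\rangle.
\]
For equal shifts, take $\hat\Psi=\Psi$ orthonormal in \eqref{section}. The inequality gives $\|(\Psi^\top F\Psi)^{-1}\|\le2\kappa^2$, and \eqref{CO} yields $\|X_i\|\le2\kappa^8$.

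The operator $\mathcal G_i=\Psi(\Psi^\top F\Psi)^{-1}\Psi^\top F$ is the identity on the range of $\mathbf P_i$. Therefore
\begin{align}
X_\star-X_i=\mathcal C(I-\mathcal G_i)(I-\mathbf P_i)F^{-1}\mathcal O.\label{cea}
\end{align}
The operators $\mathcal G_i$ are uniformly bounded, so \eqref{dense} gives $X_i\to X_\star$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_upper}]
Write $a=-1/\alpha\in(0,1)$ and $\chi(z)=(z-a)/(1-az)$. The Laguerre functions
\[
\frac{\sqrt{1-a^2}}{1-az}\,\chi(z)^j,\qquad j\ge0,
\]
form an orthonormal basis of $\ell^2$, and the first $k$ of them span $\mathcal K_k$. Since $z=(\chi+a)/(1+a\chi)$, the shift $Z$ has the lower triangular matrix $(Z+aI)(I+aZ)^{-1}$ in this basis. The leading $k\times k$ section of this matrix is the contraction
\[
Y_k(a)=(Z_k+aI)(I+aZ_k)^{-1},
\]
where $Z_k$ is the nilpotent shift of order $k$. In this basis $\hat T$ is block lower triangular and $T$ is block upper triangular. Hence $\Psi^\top F\Psi$ equals
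\[
F_k(a)=I+\Big(\sum_{j\ge0}Y_k(a)^{j+1}\otimes\hat C\hat A^j\hat B\Big)\Big(\sum_{j\ge0}\big(Y_k(a)^\top\big)^{j+1}\otimes CA^jB\Big),
\]
and $F_k(0)=F_k$. In the absence of breakdown, \eqref{section} and \eqref{CO} give $\|X_k\|\le\kappa^6\|F_k(a)^{-1}\|$.

\emph{Steps $k\ge\kappa$.} For $0\le a\le1/2$,
\[
\|Y_k(a)-Z_k\|=a\big\|(I-Z_k^2)(I+aZ_k)^{-1}\big\|\le4a,
\]
and so $\|Y_k(a)^{j+1}-Z_k^{j+1}\|\le4(j+1)a$. By the first regularity condition, there is $a_0\in(0,1/2]$, depending only on $\kappa$, such that $\|F_k(a)-F_k\|\le1/(2\kappa)$ for all $k$ and all $a\in[0,a_0]$. For these $a$ and $k\ge\kappa$, it follows that $\|F_k(a)^{-1}\|\le2\kappa$. This gives $\|X_k\|\le2\kappa^7$, and convergence follows from \eqref{dense} and \eqref{cea}.

\emph{Steps $k<\kappa$.} The matrix $Y_k(a)$ is a polynomial in $a$, it has norm at most one on $[0,1]$, and $Y_k(1)=I$. Choose an open rectangle $\mathcal U\subset\mathbb C$ containing $[0,1]$ on which $\|Y_k(a)\|\le1+1/\kappa$ for all $k<\kappa$. Since $(1+1/\kappa)(1-1/\kappa)<1$, these $F_k(a)$ are holomorphic on $\mathcal U$ and bounded there in norm by some $K\ge1$. Both $\mathcal U$ and $K$ depend only on $\kappa$.

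At $a=1$ one has $F_k(1)=I_k\otimes\Phi$, where $\Phi=I+\hat G(1)G(1)$. Let $x_r=r^{-1/2}(e_0+\dots+e_{r-1})$. Then $Zx_r-x_r\to0$ and $Z^\top x_r-x_r\to0$, so $F(x_r\otimes\xi)-x_r\otimes\Phi\xi\to0$ for every $\xi\in\mathbb R^m$. Together with $\|F^{-1}\|\le\kappa$, this shows that $\Phi$ is invertible and $\|\Phi^{-1}\|\le\kappa$. The holomorphic function
\[
\varphi(a)=\prod_{1\le k<\kappa}\det\big(F_k(a)/K\big)
\]
therefore satisfies $|\varphi|\le1$ on $\mathcal U$ and $|\varphi(1)|\ge(\kappa K)^{-\kappa^2m}$.

For such a function, the two-constants theorem \cite[Section 4.3]{ransford} states that
\[
|\varphi(1)|\le\Big(\max_{[0,a_0]}|\varphi|\Big)^{\delta},
\]
where $\delta>0$ is the harmonic measure of $[0,a_0]$ in $\mathcal U\setminus[0,a_0]$ at the point $1$. The number $\delta$ depends only on $\kappa$. By continuity,
\[
|\varphi(a)|\ge\tfrac12(\kappa K)^{-\kappa^2m/\delta}
\]
on a nonempty open interval $\mathcal I\subset(0,a_0)$. All singular values of the matrices $F_k(a)/K$ are at most one, so each of them is at least $|\varphi(a)|$. Hence $\|X_k\|\le2\kappa^6(\kappa K)^{\kappa^2m/\delta}$ for $a\in\mathcal I$ and $k<\kappa$. With the bound for $k\ge\kappa$, this gives $\|X_k\|\le c^m$ for all $k$, where $c$ depends only on $\kappa$.

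\emph{No breakdown.} Take $s_v=s_w=-\alpha I$ and $l=-I$, and regard $\alpha$ as a variable. Suppose inductively that $V$, $\hat W$, $S_v$, $S_w$, and $\tilde X/(\alpha^2-1)$ are rational functions of $\alpha$ that are finite at $\alpha=-1$, and that the last of them is invertible there. At $\alpha=-1$, equations \eqref{step_v} and \eqref{step_w} reduce to the nonsingular systems
\[
(A-I)v=B,\qquad(\hat A^\top-I)\hat w=\hat C^\top.
\]
The matrices $U$, $\hat U$, and $\hat U^\top\tilde X^{-1}U$ vanish there. By \eqref{step_y}, $(\alpha^2-1)y$ takes the invertible value $\Phi$, so the induction continues. In addition, $I+NX_k$ takes the value $I$. None of the determinants that decide breakdown is thus identically zero, and each step breaks down for only finitely many $\alpha$. Any $a\in\mathcal I$ outside a countable set has all the required properties.
\end{proof}

\end{document}
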